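# Limit theorems for $U$-statistics with measurable kernels and the dimension of a dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $U$-statistics of degree $m$ computed from the $q$-dimensional delay vectors of an ergodic dynamical system on a compact subset of $\mathbf R^d$. All results hold for almost every read-out function, in the sense of prevalence. We show that the need for a continuity assumption on the kernel is governed by the Hausdorff dimension of the invariant measure $\mu$. For a Lipschitz map of positive entropy and $m\ge2$, the strong law of large numbers holds for every bounded measurable kernel if $\dim\mu>mq$, while even the weak law fails for some indicator kernel if $\dim\mu<mq$. No mixing is assumed. Above the threshold, convergence in $L_1$ holds for every measurable ergodic map. We also prove the central limit theorem for every bounded measurable kernel, provided the map is Lipschitz, the lower correlation dimension exceeds $mq$, and the orbit is a functional of an absolutely regular process with exponential rates. The main tool is a correlation inequality for measurable functions of two groups of observations whose joint distribution may be singular. The case $\dim\mu=mq$ is left open.

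## 1. Introduction

This section describes the question, illustrates it by two examples, and summarizes the answer.

**1.1. $U$-statistics of dynamical data.** Let $\mathcal X\subset\mathbf R^d$ be compact, let $T:\mathcal X\to\mathcal X$ be a Borel map, and let $\mu$ be an ergodic invariant probability measure. We regard $S_n(\omega)=T^n\omega$ as a stationary process on $(\mathcal X,\mu)$, and write $P$ and $E$ for probability and expectation on this space. The system is observed through a read-out function $\varphi:\mathbf R^d\to\mathbf R$. The data are the delay vectors
$$X_n=(\varphi(S_n),\dots,\varphi(S_{n+q-1})),$$
whose common distribution we call $F$. A *kernel* of degree $m$ is a symmetric Borel function $h:(\mathbf R^q)^m\to\mathbf R$. We put
$$U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}),\qquad \theta(h)=\int h\,dF^m .$$

For independent data the limit theorems for $U_n(h)$ ask only for integrability of $h$. For dynamical data, Borovkova, Burton and Dehling [3] proved a law of large numbers and a central limit theorem for kernels that they call 1-continuous. This condition involves the joint distributions of all pairs $(X_0,X_k)$. As they note in [3, Section 6], these often have no densities, so that the condition has to be checked system by system. We ask when it can be dropped altogether.

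**Example 1.1.** Let $T(z)=z^2$ on the unit circle with arc length measure, $\varphi(z)=\operatorname{Re}z$ and $q=1$. Then $X_{n+k}$ is a polynomial in $X_n$. Let $h$ be the indicator of the union of the graphs of these polynomials and their reflections in the diagonal. Then $U_n(h)=1$ for all $n$, but $\theta(h)=0$. This is a variant of an example of Aaronson et al. [1].

**Example 1.2.** Let $T$ be a hyperbolic automorphism of the 2-torus with Haar measure, $\varphi(\omega)=\cos2\pi\omega_1$ and $q=1$. The system is again deterministic, but the $X_n$ are pairwise independent. Thus the obstruction of Example 1.1 can disappear when the data reveal only part of the state.

**1.2. The role of the dimension.** We use the lower Hausdorff dimension
$$\dim\mu=\inf\{\dim_HA:\ \mu(A)>0\}.$$

**Definition 1.1.** A property holds for *almost every read-out function* if there is a random $C^\infty$ function $\psi$ on $\mathbf R^d$, whose derivatives of each order are bounded by non-random constants, such that for every Lipschitz function $\varphi_0$ the function $\varphi_0+\psi$ has the property almost surely.

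This is the transversality condition by which Hunt, Sauer and Yorke [12] define prevalence. Note that $\varphi_0+\psi$ is as smooth as $\varphi_0$. We prove the following statements for almost every read-out function.

- If $\dim\mu>mq$, then $U_n(h)\to\theta(h)$ in $L_1$ for every bounded kernel. The convergence is almost sure under a weak condition on recurrence, which holds for all Lipschitz maps of positive entropy (Theorem 1).
- If $T$ is Lipschitz, $m\ge2$ and $0<\dim\mu<mq$, then the law fails just as in Example 1.1 (Theorem 2).
- If $T$ is Lipschitz, the lower correlation dimension exceeds $mq$, and the orbit is a functional of an absolutely regular process with exponential rates, then the central limit theorem holds for every bounded kernel (Theorem 3).

The exceptional set of read-out functions does not depend on $h$. This matters, because the kernel in Example 1.1 is built from $\varphi$.

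The geometry of typical delay maps has been studied before. Sauer and Yorke [19] determined their effect on dimensions. Barański, Gutman and Śpiewak [2] showed, for injective Lipschitz maps and under a condition on periodic points, that they are almost surely injective when $q$ exceeds the dimension. The energy method of Kaufman [14], developed further by Peres and Schlag [17], gives regular densities for typical images in a space of dimension less than $\dim\mu$.

That method is one ingredient here, but it does not suffice. The variance of $U_n(h)$ involves $2mq$ observations, and for Lipschitz $T$ their joint distribution is singular if $\dim\mu<2mq$. We therefore treat this distribution as a matrix, whose rows are indexed by the first $mq$ observations and whose columns by the others. We then bound the operator norm of its high-frequency part.

## 2. Basic definitions and inequalities

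Here we construct $\psi$ and prove the correlation inequality behind the limit theorems. Throughout, $|\cdot|$ is the maximum norm and $B(x,t)$ is a closed ball. The letters $C,c$ denote positive constants that may change from line to line.

**2.1. Random read-out functions.** For $0<t\le1/2$, consider a grid of cubes of side $t$ in $\mathbf R^d$. The *core* of a cube $Q$ with centre $x_Q$ is the concentric closed cube of side $t(1-t)$. By averaging over translations, we can fix such a grid $\mathcal G(t)$ whose cores have total $\mu$-measure at least $1-dt$. Choose smooth functions $0\le b_Q\le1$, equal to 1 on the core of $Q$ and supported in the interior of $Q$, whose derivatives of order $k$ are bounded by $C_kt^{-2k}$.

For integers $a\ge1$ put
$$\ell_a=2^{-a^{1/4}},\qquad R_a=2^{a^{1/2}},\qquad r_a=2^{-a^{3/4}},$$
$$\psi_a(x)=\frac1{R_a}\sum_{Q\in\mathcal G(\ell_a)}b_Q(x)\langle v_Q,x-x_Q\rangle+R_a2^{-a}\sum_{Q\in\mathcal G(r_a)}u_Q\,b_Q(x).\tag{2.1}$$
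The *gradients* $v_Q$ are uniform on $[0,1]^d$ and the *offsets* $u_Q$ are uniform on $[0,1]$. They are all independent, and are chosen afresh for each $a$.

The $C^k$ norm of $\psi_a$ is at most $C_k(R_a^{-1}\ell_a^{-2k}+R_a2^{-a}r_a^{-2k})$, which is summable in $a$. Hence $\psi=\sum_a\psi_a$ is as required in Definition 1.1. From now on we fix a Lipschitz function $\varphi_0$ and put $\varphi=\varphi_0+\psi$. We write $P_\psi$ and $E_\psi$ for probability and expectation with respect to $\psi$. We apply $\varphi$ to a tuple of points entry by entry.

For a bounded Borel function $f$ on $\mathbf R^p$, let $K_af(y)$ be the average of $f$ over $y+[0,4^{-a}]^p$. If $|f|\le1$, then $K_af$ has Lipschitz constant at most $2p4^a$. Moreover $K_af\to f$ Lebesgue almost everywhere.

**2.2. A correlation inequality for measurable functions.** Fix an integer $N\ge1$ and real numbers $s>N$ and $C_0\ge1$.

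**Definition 2.1.** Let $1\le p\le N$ and $0\le p'\le N$. A *configuration* is a tuple $z=(z_1,\dots,z_{p+p'})=(x,x')$ with $x\in\mathcal X^p$ and $x'\in\mathcal X^{p'}$. A measure of mass at most 1 on $\mathcal X^{p+p'}$ is *admissible* if each of its one-point marginals $\nu$ satisfies
$$(\nu\times\nu)\{(y,\tilde y):|y-\tilde y|\le t\}\le C_0t^s,\qquad \nu(A)\le C_0\,\mu(A)^{1/2}\tag{2.2}$$
for all $t>0$ and all Borel sets $A$. We denote by $\mathcal N_a$ the set of configurations in which two of the points are at distance at most $\ell_a$.

Nothing is assumed about the dependence between the points. When $p'=0$, a function of $x'$ is a constant.

**Proposition 2.2.** *For each $a$, let $\mathcal L_a$ be a family of at most $2^{C_0a}$ admissible measures, not depending on $\psi$. Then for almost every $\psi$ and all sufficiently large $a$,*
$$\Big|\int(f-K_bf)(\varphi(x))\,g(\varphi(x'))\,d\lambda\Big|\le\ell_a^{1/5}+2\lambda(\mathcal N_a)\tag{2.3}$$
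*for all $\lambda\in\mathcal L_a$, all $b\ge a$, and all Borel functions $f,g$ bounded by 1.*

Taking for $f$ the indicator of a Lebesgue null set gives the following consequence.

**Corollary 2.3.** *If an admissible measure on $\mathcal X^p$ is carried by tuples of distinct points, then its image under $\varphi$ is absolutely continuous for almost every $\psi$.*

The proof uses two known inequalities. The first is the matrix Khintchine inequality [22, Theorem 4.1.1]. For finitely many real $d_1\times d_2$ matrices $M_k$ and independent random signs $\epsilon_k$, it states that
$$E\Big\|\sum\epsilon_kM_k\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big(\Big\|\sum M_kM_k^T\Big\|,\Big\|\sum M_k^TM_k\Big\|\Big).\tag{2.4}$$
We combine it with symmetrization, in the manner of Rudelson [18]. The second is McDiarmid's inequality [15]. If a function $Z$ of independent variables changes by at most $c_k$ when the $k$th variable is changed, then $Z$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_k^2)$.

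The next lemma treats a single scale.

**Lemma 2.4.** *Let $\lambda$ be admissible with $\lambda(\mathcal N_a)=0$, and let $1\le i\le p+p'$. Put*
$$Z(\lambda)=\sup\Big|\int f(\varphi(x))\,g(\varphi(x'))\,d\lambda\Big|.$$
*The supremum is over $f,g$ bounded by 1 and constant on dyadic cubes of side $2^{-a-1}$, such that $f\otimes g$ has integral zero in its $i$th variable over every dyadic interval of length $2^{-a}$. There is $a_0$, not depending on $\lambda$, such that*
$$P_\psi\big(Z(\lambda)>2\ell_a^{1/4}\big)\le e^{-a^2}\qquad(a\ge a_0).$$

*Proof.* We drop the index $a$ from $\ell,R,r$, put $\delta=2^{-a}$, and condition on all $\psi_b$ with $b\ne a$. Let $\varphi_1$ be $\varphi$ with the second sum in (2.1) removed. It does not involve the offsets, and $|\varphi-\varphi_1|\le R\delta$.

The functional $Z$ is a seminorm in $\lambda$ and is bounded by the total mass. So we may discard a part of $\lambda$ at the cost of its mass. We begin by discarding the configurations that have a point outside the cores of $\mathcal G(\ell)$ or outside the cores of $\mathcal G(r)$. By (2.2) this costs at most $C\ell^{1/2}$.

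*Step 1: the gradients spread the mass.* The *type* of $x$ is the tuple of cubes of $\mathcal G(\ell)$ containing its points. These cubes are distinct. There are at most $C\ell^{-dN}$ types, hence at most $R$ for large $a$.

Suppose $x$ and $\tilde x$ have the same type. Then the differences $\varphi_1(x_k)-\varphi_1(\tilde x_k)$ are independent, and the $k$th has density at most $R/|x_k-\tilde x_k|$. Therefore
$$P_\psi\big(|\varphi_1(x)-\varphi_1(\tilde x)|\le t\big)\le\prod_{k=1}^p\min\Big(1,\frac{2Rt}{|x_k-\tilde x_k|}\Big).\tag{2.5}$$
For $z=(x,x')$ define
$$\rho(z)=\delta^{-p}\,\lambda\{\tilde z:\ \tilde x\text{ has the type of }x,\ |\varphi_1(x)-\varphi_1(\tilde x)|\le3R\delta\}.$$
Define $\rho_*(z)$ in the same way, with the additional requirement $|z_i-\tilde z_i|\le r$.

Fix $u\in(N,s)$ and put $c_1=s(1-N/u)$. By (2.2), each marginal $\nu$ satisfies $\iint|y-\tilde y|^{-u}\,d\nu\,d\nu\le C$. We integrate (2.5) with respect to $\lambda\times\lambda$ and use Hölder's inequality, with exponent $u$ for each factor $|x_k-\tilde x_k|^{-1}$. This gives
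$$E_\psi\int\rho\,d\lambda\le CR^{2N},\qquad E_\psi\int\rho_*\,d\lambda\le CR^{2N}r^{c_1}.$$
Discard all $z$ with $\rho(z)>R^{2N+1}$ or $\rho_*(z)>R^{2N+1}r^{c_1}$. Do the same with $x'$ and $p'$ in place of $x$ and $p$, keeping the index $i$. The expected cost is at most $C/R$. The remaining measure $\lambda'$ does not depend on the offsets.

Let $D\subset\mathbf R^p$ be a dyadic cube of side $\delta/2$. If $\varphi(x)$ and $\varphi(\tilde x)$ both lie in $D$, then $|\varphi_1(x)-\varphi_1(\tilde x)|\le3R\delta$. Put $\Lambda=R^{2N+2}$. Summing over types, we obtain for all values of the offsets and all $Q\in\mathcal G(r)$
$$\lambda'\{\varphi(x)\in D\}\le\Lambda\delta^p,\qquad\lambda'\{\varphi(x)\in D,\ z_i\in Q\}\le\Lambda r^{c_1}\delta^p.\tag{2.6}$$
The same bounds hold for $x'$ with $p'$ in place of $p$.

*Step 2: the offsets produce cancellation.* We use the standard decoupling by a random colouring. Colour each cube of $\mathcal G(r)$ red with probability $1/2$, independently. Let $\lambda''$ be the restriction of $\lambda'$ to configurations in which $z_i$, and no other point, lies in a red cube. The points of a configuration lie in distinct cubes, so $\lambda'$ is $2^{p+p'}$ times the average of $\lambda''$ over colourings. It thus suffices to bound the expectation of $Z(\lambda'')$, given the gradients, the colouring, and the offsets of the cubes that are not red.

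For a red cube $Q$ define the matrix
$$M_Q(D,D')=\lambda''\{z_i\in Q,\ \varphi(x)\in D,\ \varphi(x')\in D'\},$$
indexed by dyadic cubes of side $\delta/2$. As $\varphi$ is uniformly bounded on $\mathcal X$, we need at most $C\delta^{-p}$ rows and $C\delta^{-p'}$ columns. The matrix $M_Q$ depends only on $u_Q$, so these matrices are independent. Viewing $f$ and $g$ as vectors, the integral defining $Z(\lambda'')$ is $\sum_Qf^TM_Qg$.

For a configuration counted by $M_Q$, the value $\varphi(z_i)$ is uniform on an interval of length $R\delta$, and the other values are fixed. This interval consists of whole dyadic intervals of length $\delta$ and at most two end pieces. Hence
$$\Big|\sum_Qf^T(E_\psi M_Q)g\Big|\le2/R.$$

By (2.6), the row sums of $\sum_QM_Q$ are at most $\Lambda\delta^p$, and the column sums of each $M_Q$ are at most $\Lambda r^{c_1}\delta^{p'}$. So the symmetric matrix $\sum_QM_QM_Q^T$, whose entries are non-negative, has row sums at most $\Lambda^2r^{c_1}\delta^{p+p'}$. This bounds its norm. The same bound holds for $\sum_QM_Q^TM_Q$. Symmetrization and (2.4) yield
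$$E_\psi\Big\|\sum_Q(M_Q-E_\psi M_Q)\Big\|\le C\sqrt a\,\Lambda\,r^{c_1/2}\,\delta^{(p+p')/2}.$$
The product of the Euclidean norms of $f$ and $g$ is at most $C\delta^{-(p+p')/2}$. Collecting all terms, we get for the original measure
$$E_\psi Z(\lambda)\le C\big(\ell^{1/2}+R^{-1}+\sqrt a\,R^{2N+2}r^{c_1/2}\big)\le C\ell^{1/2}.$$

*Step 3: concentration.* For $Q\in\mathcal G(\ell)$, group $v_Q$ with the offsets of the small cubes whose centres lie in $Q$. Changing this group alters $\varphi$ only on the concentric cube $3Q$. It therefore changes $Z(\lambda)$ by at most $c_Q=2\sum_\nu\nu(3Q)$, where $\nu$ runs over the marginals of $\lambda$. By (2.2), $\sum c_Q^2\le C\ell^s\le C\ell$. McDiarmid's inequality gives
$$P_\psi\big(Z(\lambda)>C\ell^{1/2}+\ell^{1/4}\big)\le\exp(-c\ell^{-1/2}),$$
which implies the lemma. $\square$

*Proof of Proposition 2.2.* Restrict each $\lambda\in\mathcal L_a$ to the complement of $\mathcal N_a$. This accounts for the last term in (2.3). Lemma 2.4 applies to the restricted measure at every level $k\ge a$, and
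$$\sum_a2^{C_0a}\sum_{k\ge a}e^{-k^2}<\infty.$$
So, almost surely and for all large $a$, we have $Z(\lambda)\le2\ell_k^{1/4}$ at every level $k\ge a$, for all $i$ and all $\lambda\in\mathcal L_a$.

Let $\Pi_k$ denote Lebesgue averaging over dyadic cubes of side $2^{-k}$. Refining one variable at a time, we write $\Pi_{k+1}f\otimes\Pi_{k+1}g-\Pi_kf\otimes\Pi_kg$ as a sum of $p+p'$ terms. Each is twice a product allowed in Lemma 2.4. Hence
$$\Big|\int(\Pi_{k+1}f\otimes\Pi_{k+1}g-\Pi_kf\otimes\Pi_kg)(\varphi(z))\,d\lambda\Big|\le8N\ell_k^{1/4}.\tag{2.7}$$

With $g=1$, this shows that the dyadic histograms of the distribution of $\varphi(x)$ converge in $L_1$. That distribution is therefore absolutely continuous, and the same holds for $\varphi(x')$. Consequently $\Pi_kf(\varphi(x))\to f(\varphi(x))$ and $\Pi_kg(\varphi(x'))\to g(\varphi(x'))$ for $\lambda$-almost every $z$. Summing (2.7), we find
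$$\Big|\int(f\otimes g)(\varphi(z))\,d\lambda\Big|\le\|\Pi_af\|_\infty+8N\sum_{k\ge a}\ell_k^{1/4}.$$
Apply this to $(f-K_bf)/2$ in place of $f$. Comparing a dyadic cube with its translates by at most $4^{-b}$ gives $\|\Pi_a(f-K_bf)\|_\infty\le2N2^{-a}$. Both terms are $o(\ell_a^{1/5})$, and (2.3) follows. $\square$

**2.3. Fluctuations and recurrence.** There is no rate of convergence in the ergodic theorem. As a substitute, we use the fact that a histogram cannot change substantially very often.

**Lemma 2.5.** *Let $A_1,\dots,A_J\subset\mathcal X$ be disjoint Borel sets, and let $H_n\in\mathbf R^J$ be the vector of frequencies with which $S_1,\dots,S_n$ visit them. Then, with an absolute constant $C$,*
$$E\sup_{n_1<n_2<\cdots}\Big(\sum_t\|H_{n_{t+1}}-H_{n_t}\|_1^3\Big)^{1/3}\le C(1+\log J).$$

*Proof.* Let $V_k$ be the same supremum for the $k$th coordinate alone. By Minkowski's inequality, it suffices to bound $\sum EV_k$. Jones, Kaufman, Rosenblatt and Wierdl [13] proved that the 3-variation of the ergodic averages of a function is of weak type $(1,1)$ and strong type $(2,2)$, with absolute constants. With $p_k=\mu(A_k)$, this gives
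$$P(V_k>t)\le C\min(1,\,p_k/t,\,p_k/t^2).$$
Hence $EV_k\le Cp_k(1+\log(1/p_k))$. Now sum over $k$. $\square$

**Definition 2.6.** The system has *slow recurrence* if for almost every $\omega$ there are $c,\gamma>0$ such that $|T^k\omega-\omega|\ge ck^{-\gamma}$ for all $k\ge1$.

The next lemma is known (cf. Saussol [20]). We include the short argument.

**Lemma 2.7.** *If $T$ is Lipschitz and $\mu$ has positive entropy, then the system has slow recurrence and $\dim\mu>0$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $T$. For almost every translate of a grid, the $t$-neighbourhood of the faces has measure $O(\sqrt t)$. Choose such a grid, fine enough for the corresponding partition to have entropy rate $\eta>0$.

By the Borel–Cantelli lemma, for almost every $\omega$ there is $c>0$ such that $T^j\omega$ is at distance more than $c2^{-j}$ from the faces, for all $j\ge0$. So $B(\omega,c(2L)^{-j})\cap\mathcal X$ lies in the cylinder of length $j$ containing $\omega$. For large $j$ this cylinder has measure at most $e^{-j\eta/2}$, by the Shannon–McMillan–Breiman theorem. This gives $\dim\mu>0$. The first return time of $\omega$ to the cylinder is $e^{j\eta+o(j)}$, by the Ornstein–Weiss theorem ([16], [21, Section II.5]). Taking $j$ proportional to $\log k$ gives slow recurrence. $\square$

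## 3. Law of large numbers

Hoeffding [11] proved the strong law for independent data and integrable kernels. Aaronson et al. [1] showed that it holds for bounded kernels and stationary ergodic data if $F$ is discrete, or $h$ is $F^m$-almost everywhere continuous, or the data are absolutely regular. The weak law in [3, Theorem 6] covers 1-continuous kernels and functionals of absolutely regular processes. Denker and Gordin [6] treated general measure-preserving maps, with kernels in projective tensor products. Dehling, Giraudo and Volný [5] and Giraudo [9] obtained convergence in mean under continuity assumptions or bounds on joint densities. The theorems of this section assume no regularity of the kernel, no mixing and no joint densities.

We shall use the standard fact [8, Chapter 10] that for $0<\sigma<\dim\mu$ the sets
$$G_j=\{x\in\mathcal X:\ \mu(B(x,t))\le jt^\sigma\text{ for all }t>0\}\tag{3.1}$$
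satisfy $\mu(G_j)\to1$. If $\dim\mu>0$, then $\mu$ has no atoms, and by ergodicity the points $S_0,S_1,\dots$ are almost surely distinct.

**3.1. Above the threshold.**

**Theorem 1.** *Let $T$ be a Borel map and $\mu$ an ergodic invariant measure with $\dim\mu>mq$. For almost every read-out function, the following statements hold for every bounded kernel $h$ of degree $m$.*

*(i) $U_n(h)\to\theta(h)$ in $L_1$.*

*(ii) If the system has slow recurrence, then $U_n(h)\to\theta(h)$ almost surely.*

*Proof.* Put $N=mq$, fix $\sigma\in(N,\dim\mu)$, and assume $|h|\le1$.

*Truncation.* Fix $j$ and let $G=G_j$. For part (ii), intersect $G$ with the set of $x$ such that $|T^kx-x|\ge k^{-j}/j$ for all $k\ge1$. In both cases $\mu(G)\to1$ as $j\to\infty$.

Let $\chi:\mathcal X^N\to[0,1]$ be a Lipschitz function that vanishes if two of the $N$ points are within distance $1/j$, and equals 1 if all distances exceed $2/j$. Put $W_i=(S_i,\dots,S_{i+q-1})$ and
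$$\pi_n=\frac1n\sum_{i=1}^n1_{\{W_i\in G^q\}}\,\delta_{W_i},\qquad L_n(f)=\int\chi(x)f(\varphi(x))\,d\pi_n^{\otimes m}(x).$$
Almost surely $\pi_n$ converges weakly to the restriction $\pi_\infty$ of the law of $W_0$ to $G^q$. Define $L_\infty$ accordingly. Then $L_n(f)\to L_\infty(f)$ almost surely for continuous $f$. Moreover
$$|U_n(h)-L_n(h)|\le1-L_n(1)+O(1/n),\qquad|\theta(h)-L_\infty(h)|\le1-L_\infty(1),$$
and $L_\infty(1)\to1$ as $j\to\infty$. So it suffices to prove, for fixed $j$, that $L_n(h)\to L_\infty(h)$ in the required sense.

Let $\tau=\tau(\omega)\ge1$ be any finite random time, and choose $\kappa\in(1,2)$ with $\sigma/\kappa>N$. By the maximal ergodic inequality in $L_\kappa$, every one-point marginal $\nu$ of $E\pi_\tau^{\otimes m}$ or of $E\pi_\tau^{\otimes2m}$ satisfies
$$\nu(A)\le E\sup_n\frac1n\sum_{i=1}^n1_{A\cap G}(S_i)\le C\mu(A\cap G)^{1/\kappa}.$$
These measures, and also $\pi_\infty^{\otimes m}$, are therefore admissible with $s=\sigma/\kappa$ and a constant not depending on $\tau$. By Corollary 2.3, for almost every $\psi$ and every bounded Borel $f$,
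$$EL_n(K_af)\to EL_n(f)\quad\text{as }a\to\infty,\qquad 1\le n\le\infty.\tag{3.2}$$
For the same reason, $L_\infty(|h-K_ah|)\to0$.

Partition $G^q$ into at most $2^{Ca}$ sets of diameter at most $8^{-a}$. Let $d_a(n,n')$ be the $\ell_1$-distance between the histograms of $\pi_n$ and $\pi_{n'}$ on this partition. It does not depend on $\psi$. By Lemma 2.5,
$$EV^{(a)}\le Ca,\qquad V^{(a)}=\sup_{n_1<n_2<\cdots}\Big(\sum_td_a(n_t,n_{t+1})^3\Big)^{1/3}.\tag{3.3}$$
Put $\Delta_a=K_{a+1}-K_a$. For $|f|\le1$, the function $\chi\cdot(\Delta_af)\circ\varphi$ is bounded by 2 and has Lipschitz constant at most $C4^a$. Hence
$$|L_n(\Delta_af)-L_{n'}(\Delta_af)|\le C\big(d_a(n,n')+2^{-a}\big).\tag{3.4}$$

*Proof of (i).* Given $a$, put $n_1=1$, and let $n_{t+1}$ be the least $n>n_t$ with $Ed_a(n,n_t)>a^{-2}$. By (3.3) and Minkowski's inequality, this procedure stops after at most $Ca^9$ steps. Every $n$ then satisfies $Ed_a(n,n_t)\le a^{-2}$ for some $t$.

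Apply Proposition 2.2, with $p'=0$, to the measures $\chi\,E\pi_{n_t}^{\otimes m}$. They vanish on $\mathcal N_a$ for large $a$. Together with (3.4), this gives for almost every $\psi$ and all large $a$
$$\sup_n\sup_{|f|\le1}|EL_n(\Delta_af)|\le Ca^{-2}.$$
Summing over $a$ and using (3.2), we get $\sup_n|EL_n(f-K_af)|\le C/a$. Since $K_af$ is continuous, it follows that $EL_n(f)\to L_\infty(f)$ for every bounded Borel $f$. Taking $f=|h-K_bh|$, we obtain
$$\limsup_nE|L_n(h)-L_\infty(h)|\le2L_\infty(|h-K_bh|).$$
The right-hand side tends to 0 as $b\to\infty$.

*Proof of (ii).* Given $a$, put $\tau_1=2^a$, and let $\tau_{t+1}$ be the least $n>\tau_t$ with $d_a(n,\tau_t)>a^{-2}$. If there is no such $n$, put $\tau_{t+1}=\tau_t$. Let $\mathcal T_a$ consist of the random times $\tau_1,\dots,\tau_{a^{15}}$ and the constant times $2^a,\dots,2^{a+1}-1$. We apply Proposition 2.2, with $p=p'=N$, to the measures
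$$\lambda_\tau=(\chi\otimes\chi)\,E\pi_\tau^{\otimes2m},\qquad\tau\in\mathcal T_a.$$

Two visits of an orbit to $G\cap B(y,\ell_a)$ are at least $(2j\ell_a)^{-1/j}$ steps apart. So each one-point marginal of $\pi_\tau$ gives such a ball mass at most $2^{-a}+(2j\ell_a)^{1/j}$. For large $a$, the factor $\chi\otimes\chi$ excludes close pairs within either group. It follows that $\lambda_\tau(\mathcal N_a)\le C\ell_a^{1/j}$. Now (2.3), with $g=(h-K_bh)/2$, gives for almost every $\psi$ and all large $a$
$$E\big[L_\tau(h-K_bh)^2\big]\le C\ell_a^c\qquad(\tau\in\mathcal T_a,\ b\ge a),\tag{3.5}$$
simultaneously for all $h$.

Put $L_a^*=\sup_{n\ge2^a}|L_n(\Delta_ah)|$, so that $L_a^*\le2$. If $\tau_1<\dots<\tau_{a^{15}+1}$, then $V^{(a)}\ge a^3$. By (3.3) this has probability at most $Ca^{-2}$. Otherwise every $n\ge2^a$ satisfies $d_a(n,\tau_t)\le a^{-2}$ for some $t\le a^{15}$. Using (3.4), and (3.5) with $b=a$ and $b=a+1$, we conclude that
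$$EL_a^*\le Ca^{-2}+Ca^{15}\ell_a^{c/2}.$$
Hence $\sum_aL_a^*<\infty$ almost surely.

Fix $\varrho>1$, and let $n$ run through the integers $\lfloor\varrho^k\rfloor$. Put $a(n)=\lfloor\log_2n\rfloor$. Along this sequence $L_n(h-K_{a(n)}h)\to0$ almost surely, by (3.5) and the Borel–Cantelli lemma. For fixed $b$ and large $n$,
$$|L_n(h-K_bh)|\le\sum_{a\ge b}L_a^*+|L_n(h-K_{a(n)}h)|.$$
Letting first $n$ and then $b$ tend to infinity, we get $L_n(h)\to L_\infty(h)$ almost surely along the sequence. Between consecutive terms of the sequence, $L_n(h)$ varies by at most $C(\varrho-1)+o(1)$. Letting $\varrho\downarrow1$ through a countable set completes the proof. $\square$

**3.2. Below the threshold.** We now show that the obstruction of Example 1.1 is typical when $\dim\mu<mq$.

**Theorem 2.** *Let $T$ be Lipschitz, $\mu$ ergodic, $m\ge2$ and $0<\dim\mu<mq$. For almost every read-out function there is a kernel $h$ of degree $m$, with values in $\{0,1\}$, such that $\theta(h)=0$ and almost surely $U_n(h)=1$ for all $n\ge m$.*

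*Proof.* Since $m\min(q,\dim\mu)>\dim\mu$, we can choose
$$0<u<u'<\sigma<\min(q,\dim\mu)\qquad\text{with}\qquad mu>\dim\mu.$$

We first apply the energy method to $F$, as in [19]. For given $j$ and $a$ and given distinct cubes of $\mathcal G(\ell_a)$, consider the set $\Omega$ of those $\omega$ for which $S_0,\dots,S_{q-1}$ lie in $G_j$ and in the respective cores. Countably many such sets cover $\mathcal X$ up to a null set. Inequality (2.5) also holds for $\varphi$, by conditioning on the offsets. With $\min(1,y)\le y^{u'/q}$ and Hölder's inequality, it gives
$$E_\psi(\mu\times\mu)\{(\omega,\tilde\omega)\in\Omega^2:|X_0(\omega)-X_0(\tilde\omega)|\le t\}\le Ct^{u'}\iint_{G_j^2}\frac{d\mu(y)\,d\mu(\tilde y)}{|y-\tilde y|^{u'}}\le Ct^{u'}.$$
So, almost surely, $F$ is a countable sum of measures of finite $u$-energy. A product of $m$ such measures has finite $mu$-energy, because
$$\Big(\max_l|y_l-\tilde y_l|\Big)^{-mu}\le\prod_l|y_l-\tilde y_l|^{-u}.$$
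Therefore $F^m$ vanishes on sets of Hausdorff dimension less than $mu$.

Choose a compact set $A$ with $\mu(A)>0$ and $\dim_HA<mu$. By ergodicity, $A'=\bigcup_{n\ge0}T^nA$ has full measure. The set
$$\Gamma=\bigcup_{i_1,\dots,i_m\ge0}\{(X_{i_1}(\omega),\dots,X_{i_m}(\omega)):\omega\in A'\}$$
is symmetric and is a countable union of Lipschitz images of $A$. Thus $F^m(\Gamma)=0$, and $h=1_\Gamma$ has the stated properties. $\square$

Combining the two theorems with Lemma 2.7 gives the dichotomy announced in the abstract.

**Corollary 3.1.** *Let $T$ be Lipschitz and $\mu$ ergodic with positive entropy. Let $m\ge2$ and $\dim\mu\ne mq$. Then, for almost every read-out function, the strong law holds for all bounded kernels of degree $m$ if and only if $\dim\mu>mq$.*

## 4. Central limit theorem

Asymptotic normality of $U$-statistics is due to Hoeffding [10] for independent data, and to Yoshihara [23] for absolutely regular data. For functionals of absolutely regular processes it was proved by Denker and Keller [7] under Lipschitz or variation conditions on the kernel, and in [3, Theorem 7] under 1-continuity. In this section we replace these conditions by a condition on the correlation integral of $\mu$.

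We assume that $(S_n)$ is distributed as a 1-approximating functional, in the sense of [3], of a stationary process $(Z_n)_{n\in\mathbf Z}$ with absolute regularity coefficients $\beta_l$, and that the rates are exponential. That is, $S_n=\Psi((Z_{n+k})_{k\in\mathbf Z})$ for a measurable $\Psi$, and
$$\beta_l+E\,|S_0-E(S_0\mid Z_{-l},\dots,Z_l)|\le Ce^{-cl}.\tag{4.1}$$

**Theorem 3.** *Let $m\ge1$, let $T$ be Lipschitz, and assume (4.1). Suppose that for some $s>mq$*
$$(\mu\times\mu)\{(x,y):|x-y|\le t\}\le Ct^s\qquad(t>0).\tag{4.2}$$
*Then, for almost every read-out function, the following holds for every bounded kernel $h$ of degree $m$. With $h_1(y)=\int h(y,\cdot)\,dF^{m-1}-\theta(h)$, the series*
$$\sigma_h^2=Eh_1(X_0)^2+2\sum_{k\ge1}E\,h_1(X_0)h_1(X_k)$$
*converges absolutely, and*
$$\sqrt n\,(U_n(h)-\theta(h))\xrightarrow{d}\mathcal N(0,m^2\sigma_h^2).$$

Here $\mathcal N(0,0)$ is the point mass at 0. We need one more lemma. Its first part is a Lipschitz version of [3, Lemma 4.3].

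**Lemma 4.1.** *Assume the hypotheses of Theorem 3.*

*(i) Split a bounded number of time indices into consecutive clusters separated by gaps of at least $k$. Let $f$ be a function of the corresponding states, with supremum norm and Lipschitz constant at most $M$. Then $Ef$ changes by at most $CMe^{-ck}$ when the clusters are replaced by independent copies.*

*(ii) $P(|S_0-S_k|\le t)\le Ct^c$ for all $k\ge1$ and $t>0$.*

*Proof.* For (i), replace each $S_i$ by its conditional expectation given the $Z_l$ with $|l-i|\le k/3$. By (4.1) this costs at most $CMe^{-ck}$, for the original clusters and for the independent copies. After the replacement, the two joint distributions are within $C\beta_{\lfloor k/3\rfloor}$ in total variation.

For (ii), let $t$ be small and let $L\ge2$ be a Lipschitz constant of $T$. Take $k_0=\lceil c'\log(1/t)\rceil$, with $c'$ so small that $2k_0L^{2k_0}t\le\sqrt t$. Let $k'$ be the least multiple of $k$ with $k'\ge k_0$. Then $|S_0-S_k|\le t$ implies $|S_0-S_{k'}|\le\sqrt t$. By (i) and (4.2),
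$$P(|S_0-S_{k'}|\le t')\le C(t')^s+Ce^{-ck_0}/t'\qquad(0<t'\le1).$$
Now take $t'=\max(\sqrt t,e^{-ck_0/2})$. $\square$

*Proof of Theorem 3.* Put $N=mq$, and write $Y_I=(\varphi(S_i))_{i\in I}$. Apply Proposition 2.2 to the laws of $((S_i)_{i\in I},(S_i)_{i\in J})$, where $I,J\subset\{0,\dots,2^a\}$ are disjoint and have at most $N$ elements each. By Lemma 4.1(ii), for almost every $\psi$ and all large $a$,
$$|E\,(f-K_af)(Y_I)\,g(Y_J)|\le C\ell_a^c\,\|f\|_\infty\|g\|_\infty\tag{4.3}$$
for all such $I,J$ and all bounded Borel $f,g$. Fix such a $\psi$. The case $J=\emptyset$ shows that $F$ is absolutely continuous. It also shows that its convolution $F_a$ with the uniform distribution on $[0,4^{-a}]^q$ satisfies
$$\|F_a-F\|_{TV}\le C\ell_a^c.\tag{4.4}$$

We use the Hoeffding decomposition
$$U_n(h)-\theta(h)=\frac mn\sum_{i=1}^nh_1(X_i)+U_n(H),\qquad H(y_1,\dots,y_m)=h(y_1,\dots,y_m)-\theta(h)-\sum_lh_1(y_l).$$
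The kernel $H$ is bounded, and $\int H(y,\cdot)\,dF^{m-1}=0$ for every $y$.

*The linear part.* Let $|f|\le1$ and $a=\lfloor\sqrt k\rfloor$, with $k$ large. By (4.3), replacing $f$ by $K_af$ changes $\operatorname{Cov}(f(X_0),f(X_k))$ by at most $C\ell_a^c$. By Lemma 4.1(i), the new covariance is at most $C4^ae^{-ck}$. Hence
$$|\operatorname{Cov}(f(X_0),f(X_k))|\le C2^{-ck^{1/8}}\qquad(k\ge0),$$
uniformly in $f$. In particular the series $\sigma_h^2$ converges absolutely. With $f_b=h_1-K_bh_1$, we also obtain
$$\sup_n\frac1n\operatorname{Var}\sum_{i=1}^nf_b(X_i)\le C\sum_{k\ge0}\min\big(Ef_b(X_0)^2,\,2^{-ck^{1/8}}\big)\to0\qquad(b\to\infty).$$

The process $K_bh_1(X_i)$ is a bounded 1-approximating functional of $(Z_n)$ with exponential rates. After centring, it satisfies the central limit theorem with the usual covariance series as variance, by [3, Theorem 4]. These variances tend to $\sigma_h^2$ as $b\to\infty$, by dominated convergence. Therefore $n^{-1/2}\sum_{i\le n}h_1(X_i)$ converges in distribution to $\mathcal N(0,\sigma_h^2)$.

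*The remainder.* It remains to show that $\sqrt n\,U_n(H)\to0$ in probability. We may assume $m\ge2$. Call a tuple $\mathbf i=(i_1<\dots<i_m)$ *spread* if all its gaps exceed $3n^{1/3}$. The other tuples contribute $O(n^{-2/3})$ to $U_n(H)$. So it suffices to show that the average of
$$e(\mathbf i,\mathbf j)=E\,H(X_{\mathbf i})H(X_{\mathbf j})$$
over pairs of spread tuples is $o(1/n)$.

Call $(i_l,j_{l'})$ a *link* if $|i_l-j_{l'}|\le n^{1/3}$. No entry of either tuple belongs to two links. The pairs of tuples with at least two links therefore form a proportion $O(n^{-4/3})$, and we may ignore them.

Consider a pair with at most one link. Put $a=\lfloor n^{1/8}\rfloor$ and $\tilde H=K_aH$, and define $\tilde e(\mathbf i,\mathbf j)$ with $\tilde H$ in place of $H$. The function $y\mapsto\int\tilde H(y,\cdot)\,dF^{m-1}$ is an average of integrals $\int H(y',\cdot)\,dF_a^{m-1}$. By (4.4) it is uniformly $O(\ell_a^c)$. By Lemma 4.1(i), all vectors outside the link can be made independent at the cost of $C4^ae^{-cn^{1/3}}$. Integrating out $m-1$ such vectors of the first tuple, we get
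$$\tilde e(\mathbf i,\mathbf j)=O(n^{-2}).$$

If $X_{\mathbf i}$ and $X_{\mathbf j}$ involve disjoint sets of states, two applications of (4.3) give $e-\tilde e=O(\ell_a^c)=O(n^{-2})$.

The remaining pairs form a proportion $O(1/n)$, so for them it is enough that $e-\tilde e\to0$ uniformly. Put $f=|H-\tilde H|$. Using (4.3) with $J=\emptyset$, then Lemma 4.1(i), and then (4.4), we have uniformly over spread tuples
$$Ef(X_{\mathbf i})=EK_af(X_{\mathbf i})+o(1)=\int K_af\,dF^m+o(1)=\int|H-K_aH|\,dF^m+o(1).$$
This tends to 0 because $F$ is absolutely continuous. Since $|e-\tilde e|\le C\big(Ef(X_{\mathbf i})+Ef(X_{\mathbf j})\big)$, the proof is complete. $\square$

## 5. Applications

We finish by checking the hypotheses for some standard systems. Manifolds are taken to be smoothly embedded in a Euclidean space. The conclusions of the first three examples hold for almost every read-out function.

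**Example 5.1** (Toral automorphisms). Let $T$ be a hyperbolic automorphism of the $D$-dimensional torus, with Haar measure. Then (4.2) holds with $s=D$, and a Markov partition gives (4.1). If $mq<D$, the strong law and the central limit theorem hold for every bounded kernel of degree $m$. If $mq>D$ and $m\ge2$, even the weak law fails for some bounded kernel. On the 2-torus, the case $m=q=1$ gives the central limit theorem for $\sum_if(\varphi(T^i\omega))$ for all bounded Borel functions $f$ at once.

**Example 5.2** (Axiom A systems). Let $\mu$ be the equilibrium state of a Hölder potential on an infinite, topologically mixing basic set. It has positive entropy, and its symbolic coding satisfies (4.1); see Bowen [4]. Thus Corollary 3.1 applies, and Theorem 3 applies whenever the lower correlation dimension of $\mu$ exceeds $mq$.

**Example 5.3** (Translations). An ergodic translation of the $D$-dimensional torus has zero entropy and is not weakly mixing. Nevertheless, if $mq<D$, the $L_1$ law holds for every bounded kernel. If the translation vector is Diophantine, the system has slow recurrence and the strong law holds too.

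**Example 5.4** (Exceptional read-out functions). Take the product of the system in Example 1.1 with a hyperbolic toral automorphism of any dimension, and keep the read-out function $\operatorname{Re}z$. The data are those of Example 1.1, so the law fails for $m=2$ and $q=1$. Hence "almost every" cannot be replaced by "every" in Theorems 1 and 3.

Two questions are not settled here. One is the critical case $\dim\mu=mq$. The other is whether slow recurrence is needed in Theorem 1(ii).
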